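# Predictability Determines the Entanglement Advantage in Stationary Signal Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A protected idler can exponentially shorten the time needed to learn the window statistics of a stationary signal. In this work, we ask which signals need one, and show that the answer is set by the Kolmogorov–Szegő prediction error $v$ of the power spectrum. For windows of $n$ temporal modes and fixed accuracy $\varepsilon$, unentangled grid states on random lattices learn all signals under a given spectral envelope in time $\exp[16n\sqrt{v/\varepsilon}+o(n)]$. Conversely, for every continuous positive envelope, all local idler-free protocols need exponential time once $\varepsilon$ is below a universal multiple of $\min(1,v)$, even with temporally entangled probes. Thus, up to an arbitrarily weak white floor, the exponential advantage is present exactly when the logarithm of the envelope is integrable. For band-limited signals of any fixed power, every readout rate above the Nyquist rate removes it: one square grid state of polynomial photon number, prepared in each bin, attains the acquisition-time bound of Bell sensing up to a constant factor. Gaussian protocols have a different threshold, at twice the Nyquist rate.

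## I. Introduction

Continuous measurements of weak forces and fields give access to fluctuations that cannot be reset or repeated [1]. Such signals are rarely white. They have passed through a resonator, an antenna, or a medium, and detectors commonly run faster than the resulting bandwidth requires. A bound on the power spectrum is often all that is known before the higher-order statistics are measured.

Quantum learning theory has shown that the cost of these statistics depends strongly on the probe. Entanglement with an idler exponentially reduces the number of samples needed to learn random displacements [2–4], and squeezing gives exponential separations in sensing time among Gaussian sensors [5]. Park and Oh [6] carried the entanglement advantage over to a single record of a stationary signal. Their lower bound is a worst case over signals with unrestricted spectra. They also observed that a signal which is constant across two adjacent modes supplies an effective idler, and designed their hard instance to exclude this effect.

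Grid states offer another way to read both quadratures, but only modulo a lattice [7,8]. Kannan *et al.* [9] used them for entanglement-free learning of displacements concentrated in one lattice cell. Larger displacements can be resolved when the same value is presented repeatedly [10]. In classical sampling theory, oversampling and linear prediction undo modulo folding [11,12], at any rate above the Nyquist rate for finite-energy signals [13]. A stationary signal, however, may span many cells, does not repeat, and has no decaying tail from which to start unwrapping. The question we address is which power spectra make an idler exponentially valuable, and in particular how much faster a detector must run to replace it.

In this work, we answer this question in the protocol classes of Ref. [6]. We bound the idler-free acquisition time in terms of linear prediction errors, and prove an exponential lower bound whose accuracy threshold is proportional to the limiting prediction error, when that error is at most one. Together, these bounds identify Szegő's condition $\int\log S>-\infty$ on the spectral envelope $S$ as the criterion for the exponential advantage, allowing an arbitrarily weak white floor.

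We then determine the readout rates that replace an idler for band-limited signals. Grid probes succeed at any rate above the Nyquist rate, with no feedback and no unwrapping. Gaussian protocols succeed above twice that rate and need exponential time below it, even with unlimited squeezing.

## II. Setup

### A. Signal and spectral envelope

We use the lossless model of Ref. [6]. A strictly stationary field $\xi(t)$ displaces one bosonic mode in each time bin of length $\tau_B$ by
$$X_j=\tau_B^{-1/2}\int_{j\tau_B}^{(j+1)\tau_B}\xi(t)\,dt,$$
through $\hat D(x)=e^{x\hat a^\dagger-x^*\hat a}$.

We identify a finitely supported sequence $a$ with the Laurent polynomial $a(z)=\sum_ja_jz^j$, and write $|a|$ for its Euclidean norm. Let $S\ge0$ be integrable on the circle and not almost everywhere zero. The signal has *envelope* $S$ if, for every such $a$,
$$\mathbb E|X^\dagger a|^2\le\|a\|_S^2:=\int_{-\pi}^{\pi}|a(e^{i\omega})|^2S(\omega)\frac{d\omega}{2\pi}.\tag{1}$$
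This says that the power spectrum of the bin sequence lies below $S$. It constrains second moments only. If $\xi$ has a bounded spectral density supported on angular frequencies of modulus at most $\pi\phi/\tau_B$, with $\phi\le1$, then $X$ has a bounded envelope supported on $|\omega|\le\pi\phi$. The readout rate is then $1/\phi$ times the Nyquist rate.

The prediction error $v_k$ from $k$ past bins is the minimum of $\|a\|_S^2$ over monic polynomials of degree $k$. Let $\mathsf T_m(S)$ be the Toeplitz matrix of the form $\|\cdot\|_S^2$ on $m$ consecutive bins. We use the classical formulas [14]
$$\det\mathsf T_m(S)=\prod_{k<m}v_k,\qquad v_k\downarrow v(S):=\exp\int_{-\pi}^{\pi}\log S(\omega)\frac{d\omega}{2\pi}.\tag{2}$$

### B. Learning from one record

A window consists of $n$ bins and lasts $T=n\tau_B$. Write $X^{(i)}\in\mathbb C^n$ for the $i$th window and $[x,\beta]:=2\operatorname{Im}x^\dagger\beta$. The target is
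$$\chi(\beta)=\mathbb E\,e^{i[X^{(0)},\beta]},\qquad|\beta|^2\le\kappa n,\tag{3}$$
with $\kappa>0$ fixed. A protocol observes $J$ bins, for a time $T_{\rm tot}=J\tau_B$, without knowing $\beta$. It *learns* a class of signals to accuracy $\varepsilon\in(0,1)$ if, for each signal in the class and each allowed $\beta$, its estimate is within $\varepsilon$ of $\chi(\beta)$ with probability at least $2/3$. Classical computation is not counted.

Let $d_g$ bound the total variation distance (TVD) between the joint law of two windows $g$ steps apart and the product of their laws. The dependence time is $\tau_{\rm dep}=4T\sum_{g\ge1}d_g$. If $|f|\le1$, the covariance of $f(X^{(i)})$ and $f(X^{(i+g)})$ has modulus at most $2d_g$. Hence, as in Ref. [6],
$$\operatorname{Var}\Big[\frac1N\sum_{i<N}f(X^{(i)})\Big]\le\frac{1+\tau_{\rm dep}/T}{N}.\tag{4}$$

Let $\mathcal C_n(S)$ be the class of strictly stationary fields with finite mean power, $\tau_{\rm dep}\le4e^2T$, and envelope $S$. This is the class of Ref. [6] with the envelope condition added.

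### C. Protocol classes

A *local idler-free* protocol measures each output mode destructively within its bin, using any single-mode POVM. Its probes may have any energy and may be entangled across time, and earlier outcomes may control later preparations and measurements. We write $T_{\rm IF}(S)$ for the least time in which such a protocol learns $\mathcal C_n(S)$.

A *Gaussian* protocol is the special case in which each bin uses a fresh single-mode Gaussian state and a general-dyne measurement, including homodyne detection. Both may be chosen adaptively, with unlimited squeezing.

The benchmark is Bell sensing with protected idlers. It learns every stationary signal in time $O((T+\tau_{\rm dep})/\varepsilon^2)$ with $O(n)$ photons per bin [6, Theorem 1].

## III. Grid-state sensing

We now present two idler-free schemes. The first uses one fixed lattice and applies when the spectrum has a gap. The second uses random lattices and applies to every envelope.

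For each lattice $\Lambda\subset\mathbb C$ of cell area $\pi$, a grid state and a single-mode modular measurement give
$$Y_j=X_j+\Xi_j\pmod\Lambda,\tag{5}$$
where the noises $\Xi_j$ are independent of each other and of the signal, with any prescribed density. For the square lattice $\Lambda_0=\sqrt\pi\,\mathbb Z[i]$, centered noise with $|\Xi_j|^2\le\nu$ costs $O(1/\nu)$ photons (see Appendix A).

If all entries of $\lambda$ lie in $\Lambda_0$, then $e^{i[Y,\lambda]}$ is unaffected by the ambiguity in Eq. (5), because $[\Lambda_0,\Lambda_0]\subset2\pi\mathbb Z$. We can therefore round the query instead of unwrapping the signal. The rounding error only has to be small in the norm $\|\cdot\|_S$.

**Lemma 1 (Surrogate queries).** Let the $\Xi_j$ be independent, centered, and independent of a signal with envelope $S$, with $\mathbb E|\Xi_j|^2\le\nu$. Let $\beta^{(i)}$ be the query translated to window $i$. Suppose that $\lambda^{(i)}$ is supported within $\ell$ bins of that window, that the outcomes in those bins determine $e^{i[X+\Xi,\lambda^{(i)}]}$, and that
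$$\|\lambda^{(i)}-\beta^{(i)}\|_S^2+\nu|\lambda^{(i)}|^2\le\varepsilon^2/48.\tag{6}$$
Then $N=\lceil12(1+\tau_{\rm dep}/T)/\varepsilon^2\rceil$ windows and $2\ell$ further bins suffice for accuracy $\varepsilon$.

*Proof.* Since $|e^{ix}-e^{iy}|\le|x-y|$, Eqs. (1) and (6) give
$$\mathbb E\big|e^{i[X+\Xi,\lambda^{(i)}]}-e^{i[X^{(i)},\beta]}\big|^2\le\varepsilon^2/12.$$
By Eq. (4) and the triangle inequality, the average of the $N$ measured phases has root-mean-square error at most $2\varepsilon/\sqrt{12}$. Markov's inequality bounds the failure probability by $1/3$. ∎

Suppose the spectrum is confined to a closed set $K$ that omits part of the circle. By a classical argument of Fekete and Kakeya [15,16], some monic polynomial $Q$ over $\mathbb Z[i]$ satisfies $|Q|\le1/2$ on $K$. Rounding in multiples of $Q^k$ then moves the error out of the band. Appendix B1 turns this into a rounding of every query, with polynomially bounded coefficients and few additional bins. This gives the following guarantee.

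**Theorem 1 (Learning with a spectral gap).** Fix a closed proper subset $K$ of the circle and $P,\kappa>0$. There is a constant $C$ such that the following holds for all $n\ge2$ and $0<\varepsilon<1$, with $\nu=(\varepsilon/n)^C$. Preparing the same square grid state, with $O(1/\nu)$ photons, in every bin learns all stationary signals with envelope $P\mathbf 1_K+\nu$ in time
$$T_{\rm tot}\le T\left\lceil\frac{12(1+\tau_{\rm dep}/T)}{\varepsilon^2}\right\rceil+\frac{C\tau_B\log^2(n/\varepsilon)}{\varepsilon^2}.\tag{7}$$

At inverse-polynomial accuracy, the photon number is polynomial and Eq. (7) matches the Bell bound up to a constant factor. The gap may be arbitrarily narrow and the signal may span many lattice cells. Both affect only $C$.

For a general envelope, we choose a new lattice in each bin. Siegel's mean value theorem [18] states that a Haar-random lattice of cell area $\pi$ satisfies $\mathbb E\sum_{\lambda\in\Lambda\setminus0}f(\lambda)=\pi^{-1}\int f$ for integrable $f$. Consequently,
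$$\mathbb E_\Lambda\Big[\sum_{\lambda\in\Lambda}f(x+\lambda)-\frac1\pi\int f\Big]=f(x).\tag{8}$$
The bracket depends only on $x\bmod\Lambda$, so it is an unbiased estimator built from a modular outcome. The same principle underlies random-lattice shadow tomography [19,20].

We apply Eq. (8) in all $n$ bins to the Fourier feature, restricted to windows that are well described by linear prediction. After reweighting the lattice distribution, the estimator is bounded in terms of the prediction errors alone (see Appendix B2).

**Theorem 2 (Learning from random grids).** For any envelope $S$, put $A=\sum_{k<n}\sqrt{v_k/\varepsilon}$. A nonadaptive local protocol with independent single-mode probes learns all stationary signals with envelope $S$ in time
$$T_{\rm tot}=T\left\lceil\frac{12\,(e^{16A}+1+\tau_{\rm dep}/T)}{\varepsilon^2}\right\rceil.\tag{9}$$
In particular, $T_{\rm IF}(S)/T\le\exp[16n\sqrt{v(S)/\varepsilon}+o(n)]$ at fixed $\varepsilon$.

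We do not bound the probe energy in this scheme. If $\sum_k\sqrt{v_k}<\infty$, the number of windows is bounded independently of $n$. By Ref. [17, Theorem 8], this holds when $S(\omega)=O(e^{-c/|\omega|})$ with $c$ sufficiently large. A single deep spectral zero therefore suffices.

## IV. Limits of idler-free sensing

We next show that predictability is necessary for these savings, and that Gaussian protocols can exploit it only in part.

### A. Observation-time limit for unpredictable signals

**Theorem 3 (Observation time under a given envelope).** Let $S$ be continuous and strictly positive, let $v=v(S)$, and suppose $\varepsilon\le10^{-4}\min(1,v)$. For all sufficiently large $n$,
$$\frac{T_{\rm IF}(S)}T\ge\exp\left[10^{-4}\min\Big(1,\frac{\kappa v}{\|S\|_\infty}\Big)\,n\right].\tag{10}$$

Neither the accuracy threshold nor the rate involves $\min S$. The accuracy is also independent of $n$, whereas the lower bounds of Ref. [6] require $\varepsilon=O(1/n)$. These two features allow a direct comparison with Theorem 2.

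**Corollary (Szegő criterion).** Let $S$ be a continuous envelope.

1. If $\int\log S=-\infty$, then $T_{\rm IF}(S)/T\le e^{o(n)}$ for every fixed $\varepsilon$. Moreover, $\limsup_n n^{-1}\log[T_{\rm IF}(S+\delta)/T]\le16\sqrt{v(S+\delta)/\varepsilon}$, which tends to zero as $\delta\downarrow0$.
2. If $\int\log S>-\infty$, there are $\varepsilon,c>0$ such that, for every $\delta>0$, $T_{\rm IF}(S+\delta)/T\ge e^{cn}$ for all sufficiently large $n$.

*Proof.* The first statement follows from Theorem 2 and monotone convergence. For the second, we may assume $\delta\le1$. Apply Theorem 3 with $v(S+\delta)\ge v(S)$ and $\|S+\delta\|_\infty\le\|S\|_\infty+1$. ∎

### B. A hard family under a given envelope

Following Refs. [2,6], we hide a random Fourier direction in the amplitudes of a stationary pulse train. Under the null hypothesis, each pulse carries a Gaussian vector $\alpha\in\mathbb C^m$ with density $p_0$, whose spectrum has approximately the shape of $S$. We amplify the pulses until their prediction error is a large universal constant, and make them rare enough to respect the envelope. They then occupy a fraction of time of order $\min(1,v)$, which sets the accuracy in Theorem 3.

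For a hidden direction $\eta\in\mathbb C^b$, the alternative has density
$$p_\eta(\alpha)=\frac{p_0(\alpha)}{Z_\eta}\prod_{t=0}^{m-b}\big(1+\cos[\alpha,z^t\eta]\big),\tag{11}$$
where $Z_\eta$ normalizes it. Every translate of $\eta$ that fits inside the pulse carries a feature. With $m\approx2b$, averaging over pulse positions therefore loses only a constant factor.

### C. Hypothesis testing and proof outline

*From learning to one pulse.* A learner must distinguish the two pulse trains. We replace the pulses one at a time, so it suffices to bound the effect of one pulse on the joint state of the record and the unused probes.

*From one pulse to guessing.* Each Fourier term of Eq. (11) acts as a random linear hash of $\alpha$. As in leftover hashing with quantum side information [21], its effect is small unless $b$ linear combinations of the amplitudes can be guessed accurately.

*The cost of guessing.* These combinations have a triangular form, so we can treat the bins successively. A single-mode inequality shows that each combination costs a factor of order the inverse prediction error of the pulse. The product of these factors outweighs the number of Fourier terms. Appendix C gives the full proof.

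### D. Gaussian protocols

For $0<\phi\le1$ and $P>0$, consider a band with negligible leakage,
$$S_{\phi,n}(\omega)=P\,\mathbf 1_{|\omega|\le\pi\phi}+e^{-\sqrt n}.\tag{12}$$

**Theorem 4 (Gaussian threshold).** Fix $\phi$, $P$, and $\kappa$, and let $\varepsilon=1/(24n)$. If $\phi<1/2$, a nonadaptive Gaussian protocol with polynomial photon number learns $\mathcal C_n(S_{\phi,n})$ in time $O(n^2T)$. If $\phi>1/2$, every Gaussian protocol needs time $e^{\Omega(n)}T$.

The upper bound alternates the measured quadrature, extending the effective idler of Ref. [6, Appendix A]. The lower bound counts dimensions: a Gaussian protocol resolves at most one real coordinate per bin sharply, while the signal has $2\phi$ of them (see Appendix D).

### E. Comparison on the same band

We now compare $T_{\rm tot}/T$ for the class in Eq. (12) at $\varepsilon=1/(24n)$. Theorem 1 applies whenever $\phi<1$, and Theorem 3 with the constant envelope $P$ applies at $\phi=1$.

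| Readout rate / Nyquist rate | Gaussian | Local idler-free | Bell with idlers |
|---|---|---|---|
| $1/\phi=1$ | $e^{\Omega(n)}$ | $e^{\Omega(n)}$ | $O(n^2)$ |
| $1<1/\phi<2$ | $e^{\Omega(n)}$ | $O(n^2)$ | $O(n^2)$ |
| $1/\phi>2$ | $O(n^2)$ | $O(n^2)$ | $O(n^2)$ |

In the middle row, band limitation does not make the task easy for squeezed light, yet single-mode grid probes perform as well as the entangled scheme.

## V. Conclusion

We have shown that the exponential value of an idler in stationary sensing is governed by linear predictability. It persists when the logarithm of the spectral envelope is integrable, allowing an arbitrarily weak floor, and disappears when it is not. For band-limited signals, the readout rate that replaces the idler is the Nyquist rate for general local protocols and twice that rate for Gaussian ones.

These results assume a lossless interface, and the photon number in Theorem 1 is a polynomial whose degree depends on the gap. The envelope constrains the bin sequence, which is all that the readout sees. Our hard fields consist of narrow spikes and have large, though finite, power at frequencies that the readout does not resolve.

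We have not determined the Gaussian case $\phi=1/2$ or the exact exponent as a function of $v$. It is also open whether the floor in the second part of the Corollary can be removed for envelopes with zeros.

## Appendix A: Grid-state readout

We verify Eq. (5), a standard property of grid states [7,8], together with the photon count. Let $\hat q=(\hat a+\hat a^\dagger)/\sqrt2$ and $L=\sqrt{2\pi}$. For $x=(q_0+ip_0)/\sqrt2$, the operator $\hat D(x)$ acts up to a phase as $\psi(q)\mapsto e^{ip_0q}\psi(q-q_0)$. The Zak transform [22]
$$\mathcal Z\psi(q,p)=L^{-1/2}\sum_{k\in\mathbb Z}\psi(q+kL)e^{-ikLp}$$
is unitary onto $L^2([-L/2,L/2)^2)$. Its modulus is doubly periodic, and $\hat D(x)$ translates the modulus by $(q_0,p_0)$.

Measuring $(q+ip)/\sqrt2$ in this representation gives Eq. (5) for $\Lambda_0$, with noise density $|\mathcal Z\psi|^2$. By unitarity, any density on the torus is possible. Every lattice of the same cell area is an $SL_2(\mathbb R)$ image of $\Lambda_0$, so conjugation by a single-mode Gaussian unitary gives the general case.

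For $\nu\le1$, take $\mathcal Z\psi=u(q)u(p)$ on the cell, where $u(q)=\nu^{-1/4}\cos(\pi q/2\sqrt\nu)\mathbf 1_{|q|\le\sqrt\nu}$. The noise is centered and $|\Xi|^2\le\nu$. Moreover, $\psi(q+kL)=c_ku(q)$, where the $c_k$ are the Fourier coefficients of $u$. Parseval's identity gives $\sum_kk^2L^2|c_k|^2=\|u'\|_2^2=\pi^2/4\nu$. Thus $\langle\hat p^2\rangle=\pi^2/4\nu$ and $\langle\hat q^2\rangle\le\nu+\pi^2/4\nu$, and the photon number is $O(1/\nu)$.

## Appendix B: Grid-state upper bounds

### 1. Rounding a query on a band

We may assume that $K$ is nonempty. Write $\|\cdot\|_K$ for the norm in Eq. (1) with $S=\mathbf 1_K$.

*An integer polynomial that is small on $K$.* We recall the classical construction [15,16]. By Runge's theorem, there is a polynomial $r$ with $|1-zr(z)|\le1/2$ on $K$, as in Ref. [17, Lemma 1]. Reversing and conjugating the coefficients of $1-zr(z)$ gives a monic polynomial $p$, of some degree $d_0$, with the same bound. The monic polynomials $p_j=z^{j\bmod d_0}p^{\lfloor j/d_0\rfloor}$ have degree $j$. Choose $j_0$ with $\sum_{j\ge j_0}\sup_K|p_j|\le1/8$.

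For $L>j_0$, add to $p_L$ successive multiples of $p_{L-1},\dots,p_{j_0}$, with coefficients of modulus at most one, so that all coefficients of degree at least $j_0$ lie in $\mathbb Z[i]$. The result is bounded by $1/8$ on $K$. It has the form $Q_L+R_L$, where $Q_L\in\mathbb Z[i][z]$ is monic of degree $L$, and $R_L$ has degree below $j_0$ and coefficients of modulus at most one. By compactness, $\sup_K|R_L-R_{L'}|\le1/4$ for some $L>L'$. Then $Q=Q_L-Q_{L'}$ is monic and $|Q|\le1/2$ on $K$. Let $d=\deg Q$.

**Lemma 2 (Rounding).** There is a constant $C_K$ such that, for all integers $n,k,M\ge1$ and every $\beta\in\mathbb C^n$, some sequence $\lambda$ with entries in $\Lambda_0$ and support in $[-\ell,n+\ell)$, where $\ell=dk(M+1)$, satisfies
$$\|\beta-\lambda\|_K\le C_K\big(2^{-k}\sqrt{n+\ell}+\sqrt{k/M}\big),\qquad|\beta-\lambda|\le C_K^k\sqrt{n+\ell}.\tag{B1}$$

*Proof.* Let $B_j=z^{j-dq}Q^q$ with $q=\min(\lfloor j/d\rfloor,k)$. Each $B_j$ is monic of degree $j$ over $\mathbb Z[i]$. Expand $\beta$ in $B_0,\dots,B_{n-1}$ and round the coefficients to $\Lambda_0$, with errors of modulus at most $\sqrt{\pi/2}$. This gives
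$$\beta=\lambda_1+Q^ke+r_0,$$
where $\lambda_1$ has entries in $\Lambda_0$, $|e|\le\sqrt{\pi n/2}$, and $r_0$ collects the errors with $j<dk$. Summing a geometric series gives $\sup_K|r_0|\le2d\sqrt{\pi/2}$.

We next approximate $r_0$ by a multiple of $Q^k$. The normalized Fejér kernel
$$f(z)=M^{-1}\sum_{|j|<M}(1-|j|/M)z^j$$
takes values in $[0,1]$ on the circle and has mean $1/M$. It also satisfies $f(x)\ge1$ for $x>0$, since $x^j+x^{-j}\ge2$. For each nonzero root $\zeta$ of $Q$, counted with multiplicity, put $f_\zeta(z)=f(z|\zeta|/\zeta)/f(|\zeta|)$, so that $f_\zeta(\zeta)=1$. Then
$$F=\prod_\zeta(1-f_\zeta)^k$$
is divisible by $Q^k$ as a Laurent polynomial. On the circle, $0\le1-F\le\min(1,k\sum_\zeta f_\zeta)$, so $(1-F)^2$ has mean at most $dk/M$.

Write $r_0F=Q^ku$. This product is supported in $[-\ell,\ell)$, and $u$ has at most $2\ell$ nonzero coefficients. Round these to $\Lambda_0$ to obtain $u'$, and set $\lambda=\lambda_1+Q^ku'$. It has the stated support, and
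$$\beta-\lambda=Q^k(e+u-u')+r_0(1-F).$$
Here $|e+u-u'|=O(\sqrt{n+\ell})$. The bounds on $Q$, $r_0$, and $1-F$ on $K$ give the first inequality. On the whole circle, $|Q|\le H$ for some $H\ge1$, and $|r_0|\le dkH^k\sqrt{\pi/2}$. This gives the second. ∎

*Proof of Theorem 1.* Choose $k=\lceil C_1\log(n/\varepsilon)\rceil$ and $M=\lceil C_1k/\varepsilon^2\rceil$, so that $\ell=O(\varepsilon^{-2}\log^2(n/\varepsilon))$. If $C_1$ is large enough, Eq. (B1) gives $P\|\beta-\lambda\|_K^2\le\varepsilon^2/96$. It also bounds $|\beta-\lambda|$ and $|\lambda|$ by a fixed power of $n/\varepsilon$. Hence $\nu(|\beta-\lambda|^2+|\lambda|^2)\le\varepsilon^2/96$ for $\nu=(\varepsilon/n)^C$ with $C$ large enough. The translates of $\lambda$ satisfy Eq. (6), and Lemma 1 gives Eq. (7). ∎

### 2. The random-lattice estimator

*Predictable windows.* Let $a_k$ be the monic polynomial attaining $v_k$. For $x\in\mathbb C^n$, the quantity $a_k^\dagger x$ is $x_k$ plus a linear function of $x_0,\dots,x_{k-1}$. Put $s_k=2\sqrt{v_k/\varepsilon}$ and
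$$\mathcal B=\Big\{x\in\mathbb C^n:\sum_{k<n}|a_k^\dagger x|^2/s_k\le4A\Big\}.$$

Take the readout noise uniform on a centered disc, and let $\tilde X=X^{(0)}+\Xi$. For a small enough disc, $\mathbb E|a_k^\dagger\tilde X|^2\le2v_k$ for all $k<n$, and $|[\Xi,\beta]|\le\varepsilon/4$ for all allowed $\beta$. Since $\sum_k2v_k/s_k=\varepsilon A$, Markov's inequality gives $\Pr[\tilde X\notin\mathcal B]\le\varepsilon/4$. Thus $f(x)=\mathbf 1_{\mathcal B}(x)e^{i[x,\beta]}$ satisfies
$$|\mathbb Ef(\tilde X)-\chi(\beta)|\le\varepsilon/2.\tag{B2}$$

*An unbiased estimator.* Define
$$W_k(\Lambda)=\frac{s_k+\sum_{\lambda\in\Lambda}e^{-|\lambda|^2/s_k}}{1+2s_k}.$$
By Siegel's theorem, $W_k$ is a probability density with respect to the Haar measure. In bin $k$ of each window, independently draw $\Lambda_k$ from this density and record $Y_k$. Form the signed measure and the estimator
$$\mu_k=\frac1{W_k(\Lambda_k)}\Big(\sum_{\lambda\in\Lambda_k}\delta_{Y_k+\lambda}-\frac{d^2x}\pi\Big),\qquad U=\int f\,d\mu_0\cdots d\mu_{n-1}.$$

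By Poisson summation, a shifted Gaussian lattice sum is at most the centered one. Hence $\int e^{-|x-c|^2/s_k}\,d|\mu_k|\le1+2s_k$ for every $c$. Use $|f(x)|\le e^{4A}\prod_ke^{-|a_k^\dagger x|^2/s_k}$ and integrate $x_{n-1},\dots,x_0$ in that order. For every outcome, we obtain
$$|U|\le e^{4A}\prod_{k<n}(1+2s_k)\le e^{8A}.$$
This absolute bound justifies Fubini's theorem. The weights cancel the sampling densities, and Eq. (8) in each coordinate gives $\mathbb E[U\mid\tilde X]=f(\tilde X)$.

*Proof of Theorem 2.* Given the signal, the estimators of different windows are independent, and their means are a fixed function of the window with modulus at most one. By Eq. (4), their average over $N$ windows has variance at most $(e^{16A}+1+\tau_{\rm dep}/T)/N$. Chebyshev's inequality at deviation $\varepsilon/2$, together with Eq. (B2), proves Eq. (9). Finally, $A/n\to\sqrt{v/\varepsilon}$ by Eq. (2). ∎

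## Appendix C: Proof of the observation-time lower bound

We first construct the signal family and verify that it lies in $\mathcal C_n(S)$. We then reduce the acquisition time to the response of one pulse, bound this response, and choose the parameters. The first two steps are reused for Theorem 4. Throughout, $\tau_B=1$, and $\mathcal{CN}(0,\Sigma)$ denotes a circular complex Gaussian law.

### 1. The stationary signal family

Let $G$ be a polynomial of degree at most $L<m$, and let $\sigma,\delta>0$. The null amplitude vector is
$$\alpha=\sigma\big(GW+\sqrt\delta\,W'\big)\in\mathbb C^m,\tag{C1}$$
where $W\in\mathbb C^{m-L}$ and $W'\in\mathbb C^m$ are independent standard complex Gaussians, and $GW$ is a product of polynomials. Its law is $p_0=\mathcal{CN}(0,\Sigma)$ with $\Sigma=\sigma^2(\mathsf G\mathsf G^\dagger+\delta\mathbb I)$, where $\mathsf G$ is the matrix of multiplication by $G$.

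The alternatives are given by Eq. (11), with $\eta\sim\mathcal{CN}(0,V\mathbb I_b)$ drawn once. Put $h=m-b+1$, and let $\rho$ be the pulse rate. We assume
$$1\le b\le m\le n,\qquad\rho\le\frac1{4m},\qquad4Vb\le\kappa n,\qquad\rho m\sigma^2(|G|^2+\delta)\le S.\tag{C2}$$

The pulse starts $\tau_e$ form a stationary renewal process on $\mathbb R$. Each gap is $2m$ plus an exponential time of mean $\mu=1/\rho-2m\ge2m$. The pulses have independent amplitude vectors $\alpha_e$, and the field is
$$\xi(t)=\frac1w\sum_e\sum_{k<m}\alpha_{e,k}\,\mathbf 1_{[\tau_e+k,\;\tau_e+k+w)}(t),\qquad0<w<1.$$
A pulse is *cut* if its spikes straddle bin boundaries, which happens for a fraction $w$ of start times. An uncut pulse displaces $m$ consecutive bins by exactly $\alpha_e$. Different pulses occupy different bins.

Let $s$ range over polynomials of degree below $h$ with coefficients in $\{0,\pm1\}$. Write $c_s=2^{-\#\{t:s_t\ne0\}}$, so that $\sum_sc_s=2^h$, and let $\tilde p(u)=\int p(\alpha)e^{i[\alpha,u]}d\alpha$. Expanding Eq. (11) gives
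$$p_\eta=\frac{p_0}{Z_\eta}\sum_sc_se^{i[\alpha,s\eta]},\qquad Z_\eta=\sum_sc_s\tilde p_0(s\eta)\ge1,\qquad\tilde p_0(u)=e^{-u^\dagger\Sigma u}.\tag{C3}$$

**Lemma 3 (Signal properties).** The null field and every alternative belong to $\mathcal C_n(S)$.

*Proof.* For each $a$, Gaussian integration gives
$$\big|\mathbb E_{p_0}e^{2\operatorname{Re}\alpha^\dagger a+i[\alpha,u]}\big|=e^{a^\dagger\Sigma a}\,\tilde p_0(u).$$
By Eq. (C3), $\mathbb E_{p_\eta}e^{2\operatorname{Re}\alpha^\dagger a}\le e^{a^\dagger\Sigma a}$. The density $p_\eta$ is even. Expanding to second order at $a$ and $ia$ therefore gives $\mathbb E_{p_\eta}\alpha\alpha^\dagger\preceq\Sigma$. Under every hypothesis, the field is thus strictly stationary with finite mean power, and
$$\mathbb E|\alpha(e^{i\omega})|^2\le m\sigma^2\big(|G(e^{i\omega})|^2+\delta\big).$$

A pulse starting in bin $j$ contributes $z^j(f+(1-f)z)\alpha(z)$ to the bin sequence, where $f\in[0,1]$ depends on the fractional part of its start. Cross terms between pulses vanish. Averaging over starts at rate $\rho$, summing over $j$ by Parseval's identity, and using $|f+(1-f)e^{i\omega}|\le1$, we find
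$$\mathbb E|X^\dagger a|^2\le\rho\int|a(e^{i\omega})|^2\,\mathbb E|\alpha(e^{i\omega})|^2\frac{d\omega}{2\pi}\le\|a\|_S^2.$$

For the dependence time, we use the coupling of Ref. [6]. Generate the starts from Poisson proposals of rate $1/\mu$, accepting a proposal when at least $2m$ has elapsed since the last start. After time zero, drive the process and an independently initialized stationary copy by the same proposals and amplitudes. The copy is independent of the original past.

The two fields agree after the end $\Theta$ of the first proposal-free stretch of length $2m$. Conditioning on the first proposal gives $\mathbb E\Theta=\mu(e^{2m/\mu}-1)\le2(e-1)n$. We may take $d_g=\Pr[\Theta>(g-1)n]$, so $\tau_{\rm dep}/T\le4(1+\mathbb E\Theta/n)<4e^2$. ∎

### 2. From learning to single-pulse responses

Fix a protocol, a schedule, and an uncut pulse, and let all earlier pulses have the null law. Let $\varrho(\alpha)$ be the joint state of the record and the unused probes after this pulse, given its amplitudes. It does not depend on $\eta$. Bins outside the acquisition are treated as probed with vacuum and discarded.

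For continuous records, traces and operator norms of Schatten type include an integral over outcomes. A common dominating measure is obtained by applying each POVM to a fixed faithful state.

We say that the protocol has *pulse response at most $\Delta$* if, for every $w$, every such pulse, and every $s\ne0$,
$$\mathbb E_\eta\Big\|\int p_0(\alpha)e^{i[\alpha,s\eta]}\varrho(\alpha)\,d\alpha\Big\|_1\le\Delta.\tag{C4}$$

**Proposition 1 (Reduction to one pulse).** Assume Eq. (C2), $2^h\Delta\le1/(400m)$, and $\varepsilon\le\rho h/6$. A protocol with pulse response at most $\Delta$ that learns $\mathcal C_n(S)$ observes $J\ge1/(2^{h+2}\Delta)$ bins.

*Proof.* Set $w=2^h\Delta$. Taking traces in Eq. (C4) gives $\mathbb E_\eta\tilde p_0(s\eta)\le\Delta$, so $\mathbb E_\eta(Z_\eta-1)\le w$. By Markov's inequality, with probability at least $1/2$ we have both $|\eta|^2\le\kappa n$ and $Z_\eta\le1+1/(100m)$. For such $\eta$, use the allowed query $\beta=(\eta,0,\dots,0)$.

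Only a pulse starting in $(-m,b)$ affects this query, and there is at most one. Hence
$$\chi_\eta(\beta)-\chi_0(\beta)=\rho\int_{-m}^b(\tilde p_\eta-\tilde p_0)(u_\tau)\,d\tau,$$
where $u_\tau$ is the query induced on a pulse starting at $\tau$. All terms of $\tilde p_\eta(u)=Z_\eta^{-1}\sum_sc_s\tilde p_0(u+s\eta)$ are positive. The term $s=0$ shows that the integrand is at least $1-Z_\eta$. For $0\le t<h$ and $\tau\in[-t,1-t-w)$, we have $u_\tau=z^t\eta$, and the term $s=-z^t$ adds $1/(2Z_\eta)$. Therefore
$$\chi_\eta(\beta)-\chi_0(\beta)\ge\rho\Big[\frac{h(1-w)}{2Z_\eta}-2m(Z_\eta-1)\Big]>\frac{\rho h}3\ge2\varepsilon.$$
Learning forces the two record laws to have TVD at least $1/3$. Their TVD averaged over all $\eta$ is thus at least $1/6$.

For the opposite bound, condition on the schedule and replace alternative pulses by null pulses in chronological order. At each step, the earlier pulses are null, and the later evolution is the same channel in both cases. For an uncut pulse, the record law therefore changes in TVD by at most $\frac12\|\int(p_\eta-p_0)\varrho\|_1$. By Eqs. (C3) and (C4), its mean is at most
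$$\tfrac12\big[2^h\Delta+\mathbb E_\eta(Z_\eta-1)\big]\le w.$$
For a cut pulse, we bound the change by one.

The mean number of starts in $(-m,J)$ is $\rho(J+m)$, and the mean number of cut ones is $w\rho(J+m)$. Hence
$$\frac16\le2w\rho(J+m)\le\frac{w(J+m)}{2m}.$$
Since $w\le1/400$, this gives $J\ge1/(4w)$. ∎

### 3. Response of a local protocol

For a real integrable weight $f$ on $\mathbb C$, let $\Phi_f(\cdot)=\int f(x)\hat D(x)(\cdot)\hat D^\dagger(x)\,d^2x$. Write $f\sqsubseteq f'$ if $\Phi_{f'-f}$ is a positive map. This relation is transitive, invariant under translations, and implied by $f\le f'$. Let $g_u(x)=e^{-|x|^2/u}/(\pi u)$.

The first step in the next proof is a Gaussian analogue of the inequality between the Shor–Laflamme weight enumerators [23]. It plays the role of the overlap bounds in Refs. [2,6].

**Lemma 4 (Single-bin inequality).** For $V\ge1$, $t=V+1/V$, and every $c\in\mathbb C$,
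$$g_V(x)e^{-V|x-c|^2}\sqsubseteq\frac2V\,g_{2t}(x).\tag{C5}$$

*Proof.* Let $\hat N$ be the photon number of the mode $(\hat a_1-\hat a_2)/\sqrt2$. For all states $\varrho_1,\varrho_2$ and all $u>0$,
$$\operatorname{Tr}[\varrho_1\Phi_{g_u}(\varrho_2)]=\frac1{1+u}\operatorname{Tr}\Big[(\varrho_1\otimes\varrho_2)\Big(\frac{u-1}{u+1}\Big)^{\hat N}\Big].$$
Indeed, for coherent states with amplitudes $x_1,x_2$, both sides equal $e^{-|x_1-x_2|^2/(1+u)}/(1+u)$. Both sides are bounded bilinear forms, and coherent-state projectors span a dense subspace of the trace class.

Replacing $u=t$ by $1/t$ multiplies the prefactor by $t$ and changes the sign of the nonnegative base. Thus $g_{1/t}\sqsubseteq tg_t$, or equivalently $e^{-t|x|^2}\sqsubseteq t^{-1}e^{-|x|^2/t}$.

Now put $c'=Vc/t$, so that $|c'|\le|c|$. Completing the square gives
$$g_V(x)e^{-V|x-c|^2}=\frac{e^{-|c|^2/t}e^{-t|x-c'|^2}}{\pi V}\sqsubseteq\frac{e^{-(|c'|^2+|x-c'|^2)/t}}{\pi Vt}\le\frac{e^{-|x|^2/2t}}{\pi Vt},$$
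which is Eq. (C5). ∎

**Proposition 2 (Uniform pulse response).** Fix $s\ne0$, and let $I=\{\deg s,\dots,\deg s+b-1\}$. Suppose $V\ge1$ and $\Sigma\preceq\Gamma:=\Gamma'\oplus V\mathbb I_I$, where $\Gamma'$ acts on the coordinates outside $I$. For every local idler-free protocol, the square of the left side of Eq. (C4) is at most
$$\frac{\det\Gamma}{\det\Sigma}\Big(\frac2V\Big)^b.\tag{C6}$$

*Proof.* Let $\bar\varrho=\int p_0\varrho$. Define the square-root measurement $M$ on the record and unused probes by $\bar\varrho^{1/2}M(B)\bar\varrho^{1/2}=\int_Bp_0\varrho$. Its outcome $y\in\mathbb C^m$ is a guess for $\alpha$. For $u=s\eta$, the operator in Eq. (C4) is $O=\bar\varrho^{1/2}R\bar\varrho^{1/2}$, where $R=\int e^{i[y,u]}M(dy)$. Hölder's inequality gives
$$\|O\|_1^2\le\|\bar\varrho^{1/4}R\bar\varrho^{1/4}\|_2^2=\operatorname{Tr}[R^\dagger O]=\mathbb E\,e^{i[\alpha-y,u]}.$$
The joint law of $\alpha$ and $y$ does not depend on $\eta$. Averaging over $\eta$ therefore gives
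$$(\mathbb E_\eta\|O\|_1)^2\le\mathbb E\,k(\alpha-y),\qquad k(x)=\prod_{j<b}\exp\Big(-V\Big|\sum_rs_rx_{j+r}\Big|^2\Big).\tag{C7}$$

Since $k$ is uniformly continuous, we may round $y$ to an arbitrarily fine countable grid. Let $P_y(\alpha)$ be the probability of the rounded guess $y$, so that $\sum_yP_y(\alpha)=1$. The leading coefficient of $s$ is $\pm1$, so
$$k(\alpha-y)=\prod_{i\in I}e^{-V|\alpha_i-\zeta_i|^2},$$
where $\zeta_i$ depends only on $y$ and $\alpha_0,\dots,\alpha_{i-1}$. Since $\Sigma\preceq\Gamma$, the density $p_0$ is at most $\det\Gamma/\det\Sigma$ times the density of $\mathcal{CN}(0,\Gamma)$. Writing $q$ for the density of $\mathcal{CN}(0,\Gamma')$, we obtain
$$\mathbb E\,k(\alpha-y)\le\frac{\det\Gamma}{\det\Sigma}\sum_y\int q(\alpha_{I^c})\prod_{i\in I}\Big[g_V(\alpha_i)e^{-V|\alpha_i-\zeta_i|^2}\Big]P_y(\alpha)\,d\alpha.\tag{C8}$$

Fix $y$ and all coordinates except $\alpha_i$. Integrating $P_y$ against a weight $f(\alpha_i)$ replaces the displacement in that bin by $\Phi_f$. A positive map followed by a destructive measurement is completely positive, because the resulting effects are positive operators. All other steps of the protocol are completely positive as well. Hence $f\sqsubseteq f'$ implies $\int fP_y\,d^2\alpha_i\le\int f'P_y\,d^2\alpha_i$, even for entangled probes and adaptive measurements.

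Apply Lemma 4 to the largest $i\in I$ in Eq. (C8). No other weight in the integrand depends on this $\alpha_i$. Its factor becomes $(2/V)g_{2t}(\alpha_i)$, which depends on neither $y$ nor the other coordinates. We can therefore repeat the step for each $i\in I$ in decreasing order. The final weight is $(2/V)^b$ times a probability density independent of $y$. Summing over $y$ proves Eq. (C6). ∎

### 4. From pulse responses to acquisition time

We now prove Theorem 3. Put $\delta=\frac14\min S$. Approximate $(3S/4-\delta)^{1/2}$ uniformly by a trigonometric polynomial and multiply it by a power of $z$. This gives a fixed polynomial $G$, of degree $L$, with
$$S/2\le|G|^2+\delta\le S.$$
Choose
$$\sigma^2=\frac{512}v,\qquad V=2\sigma^2\|S\|_\infty,\qquad b=\Big\lfloor n\min\Big(\frac12,\frac\kappa{4V}\Big)\Big\rfloor,$$
$$m=2b-1,\qquad\rho=\frac1m\min\Big(\frac14,\frac1{\sigma^2}\Big).$$
For large $n$, Eq. (C2) holds. We also have $V\ge1$, $h=b$, and $\rho h/6\ge\min(1,v)/6144\ge\varepsilon$. Below, $C$ denotes positive constants depending only on $S$.

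*The null determinant.* Since $\mathsf G^\dagger\mathsf G=\mathsf T_{m-L}(|G|^2)$, Eq. (2) gives
$$\det\Sigma=\sigma^{2m}\delta^L\det\mathsf T_{m-L}(|G|^2+\delta)\ge\sigma^{2m}\delta^L(v/2)^{m-L}\ge256^m/C.$$

*The dominating determinant.* By Parseval's identity, $\Sigma\preceq\sigma^2\mathsf T_m(S)$. A positive matrix with two diagonal blocks is at most twice its block-diagonal part. Thus Proposition 2 applies with $\Gamma'$ equal to $2\sigma^2$ times the principal submatrix of $\mathsf T_m(S)$ on $I^c$.

The set $I^c$ consists of at most two intervals, and Eq. (2) gives $\det\mathsf T_k(S)\le C(2v)^k$ for all $k$. Fischer's determinant inequality then yields
$$\det\Gamma\le C(4\sigma^2v)^{b-1}V^b=C\,2048^{b-1}V^b.$$

*The acquisition time.* Equation (C6) is now at most $C\,16^{-b}$, uniformly in $s$. We may take $\Delta=C\,4^{-b}$, so $2^h\Delta=C\,2^{-b}\le1/(400m)$ for large $n$. Proposition 1 gives $J\ge2^b/C$. Finally,
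$$b\ge\frac n{4096}\min\Big(1,\frac{\kappa v}{\|S\|_\infty}\Big)-1,\qquad\frac{\log2}{4096}>10^{-4}.$$
Since $T_{\rm tot}/T=J/n$, Eq. (10) follows for large $n$. ∎

## Appendix D: The Gaussian threshold

Both parts of Theorem 4 use the same filter. For $0<a<\pi$ and $r=\lceil n^{2/3}\rceil$, let $F_a$ be the convolution of $\mathbf 1_{|\omega|\le a}$ with the normalized kernel $\cos^{2r}(\omega/2)$. It is a trigonometric polynomial of degree at most $r$ with values in $[0,1]$. At any fixed positive distance from $\pm a$, it differs from the indicator by $O(e^{-cr})$ for some $c>0$.

### 1. Upper bound for $\phi<1/2$

Using squeezed vacua and homodyne detection, measure $\operatorname{Re}X_j$ in even bins and $\operatorname{Im}X_j$ in odd bins. Noise variance $\nu$ costs $O(1/\nu)$ photons. For a translated query $\beta$, put $u=F_{\pi/2}\beta$ and
$$\lambda_j=u_j-(-1)^ju_j^*.$$
This entry is imaginary for even $j$ and real for odd $j$, so $[X+\Xi,\lambda]$ involves only measured quadratures. Moreover,
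$$\lambda(e^{i\omega})=u(e^{i\omega})-u(e^{i(\pi-\omega)})^*.$$

On the band, $F_{\pi/2}(\omega)=1-O(e^{-cr})$ and $F_{\pi/2}(\pi-\omega)=O(e^{-cr})$. Also $|\lambda|\le2|\beta|$. Hence
$$\|\lambda-\beta\|_{S_{\phi,n}}^2=O\big(ne^{-2cr}+ne^{-\sqrt n}\big).$$
With $\nu=\varepsilon^2/(384\kappa n)$, Eq. (6) holds for large $n$. Lemma 1 with $\ell=r$ gives time $O(n^2T)$.

### 2. Lower bound for $\phi>1/2$

*The null covariance.* Choose $\gamma>0$ with $\frac12+3\gamma<\phi$. In Appendix C1, take
$$G=\sqrt P\,z^rF_{\pi(1/2+3\gamma)},\qquad L=2r,\qquad\delta=\tfrac12e^{-\sqrt n},\qquad\sigma=1,$$
together with $b=m=n$, $V=\kappa/4$, and $\rho=1/(4n)$. For large $n$, Eq. (C2) holds with $S=S_{\phi,n}$. Here $h=1$ and $\rho h/6=\varepsilon$.

The $n-2r$ eigenvalues of $\mathsf G^\dagger\mathsf G$ lie in $[0,P]$, and their mean tends to $(\frac12+3\gamma)P$. For large $n$, at least $(\frac12+\gamma)n$ of them therefore exceed $\gamma P$. Regard $\alpha$ as a vector in $\mathbb R^{2n}$. Its null precision matrix, the inverse of its covariance, is then at most $2/(\gamma P)$ as a quadratic form on a subspace of dimension at least $(1+2\gamma)n$.

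*The posterior.* A fixed record determines all adaptive choices. In each bin, the outcome is the displacement plus a known offset and Gaussian noise. The noise covariance is the sum of two single-mode Wigner covariances, each with determinant at least $1/16$. By Minkowski's determinant inequality, the sum has determinant at least $1/4$, so its inverse has an eigenvalue at most $2$. For a homodyne or discarded bin, the likelihood precision has a zero eigenvalue.

The likelihood precision of the whole pulse is thus at most $2$ on a subspace of dimension $n$. This subspace meets the preceding one in dimension at least $2\gamma n$. The null posterior is Gaussian, and its precision is the sum of the two precisions. By the min–max principle, its real covariance $\Sigma_o$ has at least $2\gamma n$ eigenvalues no smaller than $c_1=[2+2/(\gamma P)]^{-1}$.

*The pulse response.* The state in Eq. (C4) is classical, and $s=\pm1$. Its trace norm is therefore the average over records of the modulus of the posterior characteristic function at $\eta$. For each record, the mean of this modulus over $\eta$ is
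$$\det(\mathbb I+2V\Sigma_o)^{-1/2}\le(1+\kappa c_1/2)^{-\gamma n}=:\Delta.$$
Proposition 1 gives $J\ge1/(8\Delta)$ for large $n$, which proves Theorem 4. ∎
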